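\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\cP{\mathcal{P}}
\newcommand\cU{\mathcal{U}}
\newcommand\cD{\mathcal{D}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Ambiguities of constrained 1D phase retrieval]{The ambiguities of one-dimensional phase retrieval on a variety of signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the generic ambiguities of one-dimensional Fourier phase retrieval on an arbitrary irreducible complex variety of signals in $\C^{N+1}$. Such a variety factors uniquely into primes under convolution. The factorization gives the top-dimensional components of the incidence variety, their degrees, the exact number of solutions, and a necessary and sufficient condition for generic phase retrieval. The $N+1$ components found by Edidin are the case of the whole signal space.

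We then turn to real constraints. We list all real linear subspaces without a common zero on which generic phase retrieval fails. For $N\ge5$ we prove that a real hypersurface of bidegree less than $(N,N)$ admits generic phase retrieval unless its equation is a function of the Fourier intensity, and that this bound is sharp.
\end{abstract}

\maketitle

\section{Introduction}

A signal $x\in\C^{N+1}$ can be identified with the polynomial $f(z)=\sum_{n=0}^N x_nz^n$, whose restriction to the unit circle is its Fourier transform. Phase retrieval is the problem of finding $f$ from the intensity $|f|^2$ on the circle. Equivalently, we are given $ff^*$, where
$$f^*(z)=z^N\overline{f(1/\bar z)}$$
is the conjugate reflection of $f$. Multiplying $f$ by a phase and replacing $f$ by $f^*$ are the \emph{trivial ambiguities}. There are many others, since for every factorization $f=gh$ the signal $gh^*$ has the same intensity as $f$. If $x_0x_N\ne0$ this gives all solutions up to phase, and a generic signal has $2^N$ of them \cite{BS,BP15}.

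To remove the ambiguities one assumes that $f$ lies in a known set $V$. We ask how many of the $2^N$ solutions then remain.

\begin{Example}\label{ex.intro}
Let $V$ be the hypersurface $f(-1/x_N)=0$. For $N=3$ it contains
$$(1-2z)(z-3)(z-5),\qquad (z-2)(1-3z)(z-5),\qquad (z-2)(z-3)(1-5z),$$
and these signals have the same intensity. We will see that for a generic $f\in V$ exactly $N$ solutions remain. On the hyperplane $x_N=1$ only one remains, and on the hyperplane $f(1)=1$ all $2^N$ remain.
\end{Example}

The answer is known for several particular constraints; see \cite{BE} for a survey. Beinert and Plonka \cite{BP15,BP18} proved that almost every signal is determined, up to trivial ambiguities, by its intensity and the modulus of one entry. The phases of two entries also suffice, unless they are the two end points. Jaganathan, Oymak and Hassibi \cite{JOH} proved generic uniqueness for sparse signals whose support, which need not be known, is not an arithmetic progression. For the periodic power spectrum, Bendory, Dym, Edidin and Suresh \cite{BDES1,BDES2} treat all semi-algebraic sets of small enough dimension, but only after a generic change of coordinates. This does not decide the question for a given set.

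The closest work is that of Edidin \cite{Ed}, whose root covering and incidence variety we use throughout. His main theorem \cite[Theorem 4.1]{Ed} concerns the space of all signals. It says that the variety of pairs with equal intensity has $N+1$ components $I_0,\dots,I_N$, where $I_k$ consists of the pairs $(gh,gh^*)$ with $\deg h=k$ and has degree $\binom Nk$. He derives from it a sufficient condition for generic phase retrieval on a real subvariety, namely the existence of one recoverable signal \cite[Theorem 5.1]{Ed}.

Our main result (Theorem \ref{thm.main}) carries this decomposition from the whole space to every irreducible complex variety $V$ of signals. We show that $V$ is uniquely a product of prime varieties $P$, with multiplicities $m_P$. Leaving aside the roots common to all members of $V$, the top-dimensional components of the incidence variety of $V$ correspond to the divisors $H$ of $V$ with $H^*=H$. The number of solutions for a generic signal in $V$ is exactly
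$$\prod_{P=P^*}2^{m_P}\prod_{\{P,P^*\},\ P\neq P^*}\binom{m_P+m_{P^*}}{m_P}.$$
This gives a criterion for generic phase retrieval which is necessary as well as sufficient. The reason behind the theorem is that $gh^*$ is holomorphic in $g$ and antiholomorphic in $h$. If both $gh$ and $gh^*$ sweep out $V$, the classical polarization argument forces $g$ and $h$ to move independently.

Real varieties behave differently. The one-signal criterion of \cite{Ed} holds for complex varieties (Corollary \ref{cor.complexwitness}), but fails for real signals of length three (Example \ref{ex.counter}). We attach to every real variety a subgroup of $S_{2N}$ which describes its complexified incidence variety (Proposition \ref{prop.group}) and gives a corrected criterion (Corollary \ref{cor.witness}). We do not classify all real varieties, but we settle two classes. Theorem \ref{thm.linear} shows that the real linear subspaces without a common zero on which generic phase retrieval fails come from four explicit types. Theorem \ref{thm.hyper} gives the sharp degree below which every real hypersurface admits generic phase retrieval, apart from those defined by the intensity itself.

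\subsection{Notation}
Let $\cP_n=\C^{n+1}$ be the space of polynomials of degree at most $n$, regarded as binary forms with $n$ roots in $\P^1$. Let $\cU_n\subset\cP_n$ be the subset where $x_0x_n\ne0$. As in \cite{Ed}, a \emph{signal} is an element of $\cU_N$, and $X=\cU_N/S^1$. We write $[f]$ for the class of a signal in $X$, and $[V]$ for the set of classes of the signals in $V\subset\cP_N$.

The operation $*$ is antilinear and multiplicative, and acts on roots by $\sigma(z)=1/\bar z$. We call $[f']$ a \emph{partner} of $[f]$ if $f'f'^*=ff^*$. The partners $[f]$ and $[f^*]$ are \emph{trivial}. For $S\subset\{1,\dots,N\}$ let $\sigma_S$ apply $\sigma$ to the coordinates in $S$. By \cite{BP15}, the partners of $a\prod(z-\beta_i)$ are the signals $a'\prod(z-\beta_i')$ with
\begin{equation}\label{eq.flip}
\beta'=\sigma_S\beta,\qquad |a'|=|a|\prod_{i\in S}|\beta_i|
\end{equation}
for some $S$. We call this partner the \emph{flip along $S$}. Note also that
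\begin{equation}\label{eq.coprime}
\text{if $gh$ and $gh'$ are partners and $h,h'$ are coprime, then $h'\in\C^\times h^*$,}
\end{equation}
because $h'$ divides $h'h'^*=hh^*$. A set of signals \emph{admits generic phase retrieval} if its generic member has only trivial partners in the set. Theorem numbers in \cite{Ed} refer to the arXiv version.

\section{Background on algebraic geometry}

\subsection{Generic points}
A property holds at a \emph{generic} point of a semi-algebraic set if it holds outside a semi-algebraic subset of smaller dimension. It holds at a \emph{general} point of an irreducible complex variety if it holds on a non-empty Zariski open subset. Semi-algebraic maps with finite fibers preserve dimension, and a meager semi-algebraic subset of a complex variety has smaller dimension than the variety. See \cite[Chapter 2]{BCR}.

We will use polarization in the following form. If $\varphi(t,s)$ is holomorphic near $0\in\C^r\times\C^r$ and $\varphi(t,\bar t)=0$ for all small $t$, then $\varphi=0$. In particular, if $V\subset\cU_n$ is an irreducible complex variety, then $\{(f,f^*):f\in V\}$ is Zariski dense in $V\times V^*$.

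\subsection{Linear systems on the line}\label{sec.systems}
A complex subspace $A\subset\cP_m$ is \emph{birational} if its members have no common zero and the evaluation map $\P^1\to\P(A^\vee)$ is birational onto its image $C$. For $p,q\in\cP_d$ and $u\in\cP_m$ put $u(p,q)=\sum u_jp^jq^{m-j}$. By L\"uroth's theorem, every complex subspace of $\cP_N$ without a common zero has the form $\{u(p,q):u\in A\}$, where $p,q\in\cP_d$ are coprime, $A\subset\cP_m$ is birational and $N=dm$.

Let $A$ be birational and $m\ge2$. The uniform position theorem says that the monodromy group of the roots of the members of $A$ is $S_m$. Moreover, the dual variety $C^\vee$ is an irreducible hypersurface, and a small loop around a general point of $C^\vee$ acts as a transposition \cite[Chapter III, \S1]{ACGH}. We also use biduality: $(C^\vee)^\vee=C$ for every complex projective variety $C$ \cite[Chapter 1]{GKZ}.

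\begin{Lemma}\label{lem.pairs}
Let $A\subset\cP_m$ be birational, let $\Sigma\subset\P^1$ be finite, and let $\Delta\subset\P^1\times\P^1$ be a curve. A general member of $A$ has simple roots, no root in $\Sigma$, and no pair of distinct roots on $\Delta$.
\end{Lemma}
\begin{proof}
The first assertion is Bertini's theorem, and the second holds because $A$ has no common zero. All but finitely many points $(t,t')\in\Delta$ with $t\ne t'$ have distinct images in $C$, and so impose two independent conditions on $A$. Each of the others imposes one condition. The union of the resulting subspaces has positive codimension.
\end{proof}

\section{The root covering of a real variety of signals}

\subsection{The complexified root covering}
Let $X_\C$ be the quotient of $\cU_N\times\cU_N$ by the relation $(f,g)\sim(\lambda f,\lambda^{-1}g)$, $\lambda\in\C^\times$. The map $[f]\mapsto[f,f^*]$ identifies $X$ with an open subset of the real points of $X_\C$ for the conjugation $[f,g]\mapsto[g^*,f^*]$. A semi-algebraic set $W\subset X$ has a Zariski closure $W_\C\subset X_\C$ of complex dimension $\dim W$. We call $W$ \emph{irreducible} if $W_\C$ is, and a \emph{real subvariety} if in addition $W=X\cap W_\C$. Thus real subvarieties are defined by polynomials in the products $x_i\bar x_j$.

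Let $Y=(\C^\times)^{2N+1}$, with coordinates $(c;\beta_1,\dots,\beta_N,\gamma_1,\dots,\gamma_N)$. The map
$$\Pi\colon Y\to X_\C,\qquad (c;\beta,\gamma)\mapsto\Big[c\prod(z-\beta_i),\ \prod(z-\gamma_i)\Big]$$
is the quotient by $S_N\times S_N$. It pulls $x_i\bar x_j$ back to $\pm c\,e_{N-i}(\beta)e_j(\gamma)$, where $e_k$ is the $k$-th elementary symmetric function. The group $S_{2N}$ acts on $Y$ by permuting the last $2N$ coordinates, and its orbits are the fibers of the product $fg=c\prod(z-\beta_i)(z-\gamma_i)$. We call a permutation \emph{mixing} if it neither preserves nor exchanges the set of $\beta$'s and the set of $\gamma$'s.

\subsection{The group of ambiguities of a variety}
Let $W\subset X$ be irreducible. The components of $\Pi^{-1}(W_\C)$ are permuted transitively by $S_N\times S_N$. Choose one of them, $Z$, and put
$$\Gamma=\{\rho\in S_{2N}:\rho Z=Z\},\qquad M=\{\rho\in\Gamma:\Pi\circ\rho=\Pi\text{ on }Z\}.$$
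The following is the usual Galois correspondence in this setting.

\begin{Proposition}\label{prop.group}
(i) Let $w\in W$ be generic and let $y\in Z$ lie above $w$. The partners of $w$ in $X\cap W_\C$ are those points $\Pi(\rho y)$, $\rho\in\Gamma$, which lie in $X$. In particular, if $\Gamma$ has no mixing element then $W$ admits generic phase retrieval.

(ii) The variety of pairs in $W_\C\times W_\C$ with equal products has one component of dimension $\dim W$ for each double coset $M\rho M\subset\Gamma$. Its degree over $W_\C$ is $|M\rho M|/|M|$.
\end{Proposition}
\begin{proof}
A point of $W_\C$ with the same product as $\Pi(y)$ has a lift in $Z$, and this lift is $\rho y$ for some $\rho\in S_{2N}$. If $\rho\notin\Gamma$, then $y$ lies in the proper closed subset $Z\cap\rho^{-1}Z$. Since $\Pi$ is finite, this proves (i). It also shows that the components in (ii) are the sets $\{(\Pi y,\Pi\rho y):y\in Z\}$ with $\rho\in\Gamma$. For general $y$, the points of $Z$ above $\Pi y$ form the orbit $My$, and $\Pi\rho y=\Pi\rho'y$ if and only if $M\rho=M\rho'$. So the fiber over $\Pi y$ of the component attached to $\rho$ is $M\backslash M\rho M$.
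\end{proof}

\begin{Corollary}\label{cor.witness}
Suppose that $[f]\in W$, that $ff^*$ has $2N$ distinct roots, and that $[f,f^*]$ and $[f^*,f]$ are the only factorizations of $ff^*$ which can lie in $W_\C$. Then $W$ admits generic phase retrieval.
\end{Corollary}
\begin{proof}
A mixing element of $\Gamma$, applied to a point of $Z$ above $[f]$, would give a different factorization in $W_\C$.
\end{proof}

Certifying generic identifiability at one point of a complexified problem is in the spirit of \cite{KE}. It is not enough to test the factorizations that lie in $X$.

\begin{Example}\label{ex.counter}
Let $N=2$ and $W=[\R^3]$. The two flips of $z^2+4$ along a single root are multiples of $z^2\pm\frac{3i}{2}z+1$, and neither lies in $W$. So $z^2+4$ satisfies the hypothesis of \cite[Theorem 5.1]{Ed}. However, a signal $a(z-\beta_1)(z-\beta_2)$ with $a,\beta_1,\beta_2$ real and $\beta_1,\beta_2\ne0,\pm1$ has the non-trivial real partner $a(1-\beta_1z)(z-\beta_2)$. These signals form a non-empty open subset of $W$, so they lie in no proper algebraic subset.
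\end{Example}

\section{The incidence variety of a complex variety of signals}

A \emph{family} of degree $n$ is an irreducible closed complex subvariety $V\subset\cU_n$. Write $\P V$ for the closure of its image in $\P(\cP_n)$. There are two kinds of family. Either $V$ is \emph{conical}, that is, stable under $\C^\times$, or else $\dim V=\dim\P V$.

The \emph{product} $GH$ of two families of the same kind is the closure of $\{gh:g\in G,\ h\in H\}$. Multiplication of binary forms is a finite map of projective spaces, so $\dim\P(GH)=\dim\P G+\dim\P H$. Since $\dim GH\le\dim G+\dim H$, the product is again of the same kind. All factorizations below are taken within one kind, and families which differ by a scalar multiple are regarded as the same factor. The family of degree $0$ is the unit.

A family of positive degree is \emph{prime} if it is not a product of two families of positive degree. It is \emph{constant} if $\P V$ is a point; we also count the unit as constant. The operation $V\mapsto V^*$ preserves families, products and primes. The \emph{incidence variety} of $V$ is
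$$I(V)=\{([f],[f'])\in[V]\times[V]: ff^*=f'f'^*\}.$$

\begin{Theorem}[The incidence variety of a family]\label{thm.main}
Let $V\subset\cU_N$ be an irreducible closed complex subvariety.

(i) There is a unique factorization $V=F\prod_PP^{m_P}$, where $F$ is constant and $P$ runs over the non-constant primes.

Let $\cD(V)$ be the set of products $H=\prod P^{k_P}$ with $0\le k_P\le m_P$ and $k_P=k_{P^*}$ for all $P$. For $H\in\cD(V)$ write $V=GH$, and let $I_H$ be the Euclidean closure in $X\times X$ of
$$\{([gh],[gh^*]):g\in G,\ h\in H\}.$$

(ii) The sets $I_H$ are connected and irreducible of dimension $\dim[V]$, and have distinct Zariski closures. The incidence variety $I(V)$ is the union of the $I_H$ and a set of smaller dimension.

(iii) The projection $I_H\to[V]$ is surjective with finite fibers. Its generic fiber has $\prod_P\binom{m_P}{k_P}$ points.

(iv) The number of partners in $[V]$ of a generic signal in $V$ is
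$$\prod_{P=P^*}2^{m_P}\prod_{\{P,P^*\},\ P\neq P^*}\binom{m_P+m_{P^*}}{m_P}.$$

(v) Generic phase retrieval fails on $V$ if and only if $V=GH$, where $H=H^*$ is non-constant, and $G$ is either non-constant or different from $G^*$.
\end{Theorem}

\begin{Remark}
The whole space is $\cU_N=\cU_1^N$, and $\cU_1^*=\cU_1$. In this case we obtain the $N+1$ components of degree $\binom Nk$ of \cite{Ed}, with their description by convolution. Now let $P$ be the family of monic linear polynomials. Then $P^*=\{1-\gamma z\}\ne P$. The hyperplane $x_N=1$ is $P^N$, and the hypersurface $V$ of Example \ref{ex.intro} is $P^{N-1}P^*$. The hyperplane $f(1)=1$ is the $N$-th power of the self-conjugate prime $\{\ell\in\cU_1:\ell(1)=1\}$. This gives the three counts in that example.
\end{Remark}

\begin{Remark}
The set of smaller dimension in (ii) cannot be omitted. On $x_N=1$ it contains the flips along $S$ of the signals with $\prod_{i\in S}|\beta_i|=1$.
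\end{Remark}

\subsection{Unique factorization of families}
We work locally on the root covering. A \emph{chart} of a non-conical family $V$ of degree $n$ is a connected locally closed complex submanifold $R\subset(\C^\times)^n$ together with a holomorphic function $a\colon R\to\C^\times$, such that
$$\beta\mapsto a(\beta)\prod(z-\beta_i)$$
maps $R$ isomorphically onto an open subset of $V$. For a conical family we replace $V$ by $\P V$, and \emph{we omit the function $a$ and all conditions on it} throughout this section.

A general point of $V$ lies in a chart, because the roots are locally holomorphic where the number of distinct roots is maximal. The germ of the chart is unique up to a permutation of the coordinates. Any chart determines $V$ by Zariski closure. A germ $(R,a)$ \emph{splits} along a partition $\{S_j\}$ of the coordinates if $R=\prod R_j$ with $R_j\subset(\C^\times)^{S_j}$, and $a=\prod a_j$ with $a_j$ a function on $R_j$.

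\begin{Lemma}\label{lem.split}
(i) If a germ of a chart of $V$ splits along $\{S_j\}$, then $V=\prod V_j$, where $V_j$ is the Zariski closure of the set of polynomials given by $(R_j,a_j)$.

(ii) If $V=\prod V_j$, then a general point of $V$ lies in a chart which is a product of charts of the $V_j$.

(iii) If a germ splits along $\{S_j\}$ and along $\{T_k\}$, then each $(R_j,a_j)$ splits along $\{S_j\cap T_k\}_k$.
\end{Lemma}
\begin{proof}
(i) The product of the pieces is Zariski dense both in $V$ and in $\prod V_j$. If $V$ is non-conical then so is each $V_j$, since a conical factor makes a product conical.

(ii) The multiplication map, projectivized in the conical case, is a dominant map between varieties of the same dimension. So a general point of $V$ has a preimage at which this map is a local isomorphism and every factor lies in a chart.

(iii) Up to a constant factor in $a_j$, the germ $(R_j,a_j)$ is obtained from $(R,a)$ by freezing the coordinates outside $S_j$. Freezing coordinates preserves the splitting along $\{T_k\}$.
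\end{proof}

\begin{Proposition}\label{prop.ufd}
Every family is a product of primes, which are unique up to order.
\end{Proposition}
\begin{proof}
Existence follows by induction on the degree. Given two prime factorizations, Lemma \ref{lem.split}(ii) provides a germ which splits along two partitions, the pieces being charts of the respective primes. By part (i) of the lemma, a germ of a chart of a prime has no proper splitting. By part (iii), each partition therefore refines the other. So the partitions are equal, and the pieces agree up to constant factors.
\end{proof}

\subsection{Flips which preserve a family}

\begin{Lemma}\label{lem.key}
Let $(R,a)$ and $(R',a')$ be charts of $V$ and let $S\subset\{1,\dots,N\}$. Suppose that
\begin{equation}\label{eq.key}
\sigma_S\beta\in R',\qquad |a'(\sigma_S\beta)|=|a(\beta)|\prod_{i\in S}|\beta_i|
\end{equation}
for all $\beta$ in a non-empty open subset of $R$. Then the germ of $(R,a)$ at some point splits along $\{S^c,S\}$, and in the resulting factorization $V=GH$ we have $H^*=H$.
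\end{Lemma}
\begin{proof}
Write $\beta=(u,v)$, where $v$ consists of the coordinates in $S$. Choose a point of the open subset near which the projections $u$ and $v$ have constant rank. Their local images are manifolds $R_1$ and $R_2$, and $R\subset R_1\times R_2$ as germs. Let $t\mapsto(u(t),v(t))$ be a local parametrization of $R$ centered at this point. The map
$$(t,s)\mapsto\big(u(t),\sigma v(\bar s)\big)$$
is holomorphic, and it takes values in $R'$ when $s=\bar t$. Applying polarization to local equations of $R'$, we find that it takes values in $R'$ for all small $(t,s)$. Hence $R_1\times\sigma R_2\subset R'$ as germs. Since $\dim R'=\dim R$, both inclusions are equalities.

On $R_1\times R_2$ we now have
$$\log|a'(u,\sigma v)|=\log|a(u,v)|+\sum_{i\in S}\log|v_i|.$$
Apply $\partial_u\partial_v$, where $\partial_u$ and $\partial_v$ are holomorphic coordinate derivatives on $R_1$ and $R_2$. The left side is half the sum of $\log a'(u,\sigma v)$, which is antiholomorphic in $v$, and its conjugate, which is antiholomorphic in $u$. So it is annihilated, and we get $\partial_u\partial_v\log a=0$. Thus $a=a_1(u)a_2(v)$. The germ splits, and $V=GH$ by Lemma \ref{lem.split}(i).

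Let $g\in G$ and $h\in H$ be the polynomials given by $u$ and $v$. Then $gh^*$ has roots $(u,\sigma v)\in R'$ and leading coefficient $a_1(u)\overline{a_2(v)\prod(-v_i)}$. This coefficient is a holomorphic function on $R'$ with the same modulus as $a'$, so it is a constant multiple of $a'$. Taking Zariski closures gives $GH^*=V=GH$ up to a scalar. By Proposition \ref{prop.ufd} we may cancel $G$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
Part (i) is Proposition \ref{prop.ufd}. Multiplication by a fixed polynomial is injective and preserves the partner relation in both directions. So in proving (ii)--(iv) we may assume that $F$ is the unit. Then no coordinate is constant on a chart, since it would split off. It follows that a generic $f\in V$ is coprime to $f^*$. Indeed, a relation $\beta_i\bar\beta_j=1$ on an open set would make $\beta_i$ both holomorphic and antiholomorphic.

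\medskip\noindent\emph{The sets $I_H$ lie in $I(V)$.}
Let $H\in\cD(V)$, and scale $G$ and $H$ so that $GH=V$ as sets. The set $I_H$ does not depend on this scaling, because only finitely many scalars preserve a non-conical family, and they have modulus one. We have $H^*=\lambda H$ as sets for some $\lambda$. In the conical case we can take $\lambda=1$. In the other case $H=\bar\lambda H^*=|\lambda|^2H$, so $|\lambda|=1$. Hence $[gh^*]\in[V]$, and $I_H\subset I(V)$.

Partners have the same norm and the same value of $|x_0x_N|$, so $I(V)\to[V]$ is proper. Its fibers are finite by \eqref{eq.flip}. The image of $I_H$ is closed and dense, so it equals $[V]$. Therefore $\dim I_H=\dim[V]$. Since $G\times H$ is connected, so is $I_H$.

\medskip\noindent\emph{Their Zariski closures are irreducible and distinct.}
By polarization, the Zariski closure $J_H$ of $I_H$ is the closure of the image of
$$G\times H\times G^*\times H^*\to X_\C\times X_\C,\qquad (g,h,g',h')\mapsto\big([gh,g'h'],[gh',g'h]\big).$$
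So it is irreducible. A general point of $J_H$ is the image of a quadruple at which this map is a submersion onto $J_H$, each entry lies in a chart, and the entries are pairwise coprime. Near such a point of $J_H$, the polynomials $g,h,g',h'$ are recovered up to scalars as greatest common divisors; for example $h=\gcd(gh,g'h)$.

In the germ of $J_H$ at this point, freeze the roots of $g$, $g'$ and $h'$. The roots of $h$ then run over a chart of $H$. In the non-conical case, the leading coefficient of $ghg'h'$ is a constant multiple of the function $a$ of that chart. So the germ of $J_H$ at a general point determines $H$. Hence the $J_H$ are distinct, and two different sets $I_H$ meet in smaller dimension.

\medskip\noindent\emph{The generic fiber.}
By Lemma \ref{lem.split}(ii), a non-empty Zariski open set $V^\circ\subset V$ is covered by countably many charts which are products of charts of primes. Add to this list all permutations of these charts. The coordinates of each chart are divided into \emph{blocks}, one for each prime factor. Call $S$ \emph{admissible} if it is a union of blocks and the product $H_S$ of the corresponding primes lies in $\cD(V)$. The flip along an admissible $S$ gives a point of $I_{H_S}$.

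Conversely, the signals with a partner in $[V\smallsetminus V^\circ]$ form a set of smaller dimension, and we discard them. Every partner of a remaining signal satisfies \eqref{eq.key} for one of countably many triples $(R,R',S)$. For each triple, \eqref{eq.key} defines a locally closed subset of $R$. If this subset has an interior point, then $S$ is a union of blocks by Lemma \ref{lem.key} and Lemma \ref{lem.split}(i),(iii), and $H_S^*=H_S$. So $S$ is admissible. Otherwise the subset is nowhere dense.

Thus, outside a meager set, the partners of $f$ in $[V]$ are exactly its admissible flips. These flips are generically distinct, because $f$ is coprime to $f^*$ and different blocks have no root in common. The number of admissible $S$ with $H_S=H$ is $\prod_P\binom{m_P}{k_P}$, and different sets $I_H$ are disjoint over a generic point. So, outside a meager set, the fiber of $I(V)$ lies in $\bigcup I_H$ and the fiber of $I_H$ has the size stated in (iii). Both conditions are semi-algebraic in $f$, so they hold generically. This proves (ii) and (iii). Part (iv) follows by summing over $H$, using $\sum_k\binom mk=2^m$ and $\sum_k\binom mk\binom{m'}k=\binom{m+m'}m$.

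\medskip\noindent\emph{The criterion.}
We again allow any $F$. A pair $([gh],[gh^*])$ is trivial exactly when $h^*$ is proportional to $h$ or $g^*$ is proportional to $g$. By the coprimality noted at the start, a generic member of a non-constant family is not proportional to its conjugate. So by (ii) and (iii), generic phase retrieval fails exactly when there is a factorization as in (v) with $H\in\cD(V)$. Finally, in any factorization as in (v) the constant part of $H$ is self-conjugate, by (i). Moving it into $G$ preserves the conditions in (v) and gives $H\in\cD(V)$. \qed

\begin{Corollary}\label{cor.complexwitness}
A prime family admits generic phase retrieval. So does a family $V$ with a point $w_0\in[V]$ such that $(w_0,w')\notin I_1\cup\dots\cup I_{N-1}$ for all $w'\in[V]$.
\end{Corollary}
\begin{proof}
If generic phase retrieval fails, there is an $H\in\cD(V)$ of degree $k$ with $0<k<N$. Then $V$ is not prime, and $I_H\subset I_k$ has a point above every point of $[V]$.
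\end{proof}

\section{Phase retrieval under real algebraic conditions}

\subsection{Real linear subspaces}
Real linear subspaces of $\C^{N+1}$ express known supports, reality and symmetry conditions, phases known up to sign, and arbitrary linear models for real or complex signals. A common factor of all members of a subspace can be divided out without changing the number of partners, so we assume that there is none.

Let $p\in\cP_d$, $d\ge1$, be coprime to $p^*$. The \emph{pull-back} of $\Lambda\subset\cP_m$ by $p$ is $\{u(p,p^*):u\in\Lambda\}\subset\cP_{dm}$. The map $u\mapsto u(p,p^*)$ is injective, multiplicative and commutes with $*$. So it identifies the phase retrieval problems on $\Lambda$ and on its pull-back. A composite of pull-backs is a pull-back. For $d=1$ the functions $p/p^*$ are the M\"obius maps which commute with $\sigma$.

A Hermitian form on $\cP_m$ is \emph{Toeplitz} if it is a linear combination of the coefficients of $uu^*$.

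\begin{Theorem}[Phase retrieval on a linear subspace]\label{thm.linear}
Let $L\subset\cP_N$ be a real linear subspace with no common zero in $\P^1$. Generic phase retrieval fails on $L$ if and only if, up to a global phase, $L$ is a pull-back of one of the following subspaces $\Lambda\subset\cP_m$, $m\ge2$.
\begin{enumerate}
\item[(a)] The space $\cP_m$, or a real hyperplane in it.
\item[(b)] The space $\{u:\ell_1(u),\ell_2(u)\in\R\}$, where $\ell_1,\ell_2$ are linearly independent complex linear forms such that $\operatorname{Im}(\ell_1\bar\ell_2)$ is Toeplitz.
\item[(c)] The space $\R^{m+1}$, or, if $m\ge3$, its hyperplane $u(1)=\lambda u(-1)$ with $\lambda\in\R^\times$.
\item[(d)] For even $m\ge4$, the space $\{u:u_j=(-1)^j\bar u_{m-j}\text{ for all }j\}$, or its hyperplane $u_m=\lambda u_0$ with $|\lambda|=1$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Signals supported on an arithmetic progression form the pull-back of $\cP_m$ by $z^d$. The two end points, whose phases were shown in \cite{BP18} to give no information, are the case $\ell_1=u_0$, $\ell_2=u_m$ of (b).
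\end{Remark}

\subsection{Proof of Theorem \ref{thm.linear}}
\emph{The listed spaces fail.}
In case (a) we have $[\Lambda]=X$. In case (b), $[\Lambda]$ is the zero set of $\operatorname{Im}(\ell_1\bar\ell_2)$, so it contains all partners of its points. This form has rank two and is therefore irreducible, so its zero set in $X_\C$ is $[\Lambda]_\C$. The preimage of $[\Lambda]_\C$ in $Y$ is stable under $S_{2m}$. Since $\Lambda$ spans $\cP_m$ over $\C$, no component of the preimage lies in $\beta_1=\beta_2$. Hence none lies in $\beta_i=\gamma_j$. So a generic $u$ is coprime to $u^*$, and its flip along one root is non-trivial.

In cases (c) and (d), $\Lambda$ is fixed pointwise by an antilinear involution $\theta$, and the roots of $u\in\Lambda$ are stable under an antiholomorphic involution $\tau$. The roots of $u^*$ are the images of those of $u$ under $\mu=\sigma\tau$. Explicitly,
\begin{equation}\label{eq.table}
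\begin{array}{llll}
\text{(c)}\quad & \theta u(z)=\overline{u(\bar z)},\quad & \tau(z)=\bar z,\quad & \mu(z)=1/z,\\[2pt]
\text{(d)} & \theta u(z)=u^*(-z), & \tau(z)=-1/\bar z,\quad & \mu(z)=-z.
\end{array}
\end{equation}
The case $m=2$ is Example \ref{ex.counter}, so let $m\ge3$. In a coordinate $s$ with $\mu(s)=-s$, the complex span of $\Lambda$ contains $s$ and $s^2$ and has no common zero. So it is birational, and by Lemma \ref{lem.pairs} a generic $u\in\Lambda$ is coprime to $u^*$. Write $u=gh$, where $\deg h=2$ and both factors are fixed by $\theta$. Then $h^*$ is also fixed by $\theta$. In case (c) we have $h^*(\pm1)=h(\pm1)$, and in case (d) we have $h^*(z)=h(-z)$. So $gh^*$ lies in $\Lambda$, and it is a non-trivial partner of $u$.

\medskip
For the converse, assume that generic phase retrieval fails on $L$. Then the signals with a non-trivial partner fill a non-empty open subset of $L$. This subset is Zariski dense in the complex span $A=L+iL$.

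\medskip\noindent\emph{Step 1: reduction to the birational case.}
Write $A=\{u(p,q):u\in A_0\}$ with $A_0\subset\cP_m$ birational, and let $Q$ be the span of $p$ and $q$. If $m=1$, non-proportional members of $A$ are coprime, and all partners are trivial by \eqref{eq.coprime}. So $m\ge2$.

We claim that $Q^*=Q$. Suppose not, and put $\phi=p/q$ and $\psi=p^*/q^*$. If $\phi$ were constant on the fibers of $\psi$, then $\phi$ would be a M\"obius function of $\psi$, since the degrees agree, and $Q^*$ would equal $Q$. So the curve $\psi(z)=\psi(z')$ has a component $D$ which meets the curve $\phi(z)=\phi(z')$ in a finite set. Since $\psi$ is finite, $D$ projects onto the first factor.

Let $u(p,q)$ and $v(p,q)$ be non-proportional partners, and let $u_1,v_1$ be the quotients of $u,v$ by their greatest common divisor. By \eqref{eq.coprime}, $u_1(p,q)$ is proportional to $v_1(p,q)^*$, which is a form in $p^*$ and $q^*$. So its roots are a union of fibers of $\psi$. Take a root $z$ and a point $(z,z')\in D$. Then $\phi(z)$ and $\phi(z')$ are roots of $u$. Either they are equal and lie in a fixed finite set, or they are distinct and form a point of the curve $(\phi\times\phi)(D)$. By Lemma \ref{lem.pairs} this is impossible for general $u$, which proves the claim.

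Choose a basis $q_1,q_2$ of $Q$ fixed by $*$. Then $q_1+iq_2$ and its conjugate also form a basis, so we may assume that $q=p^*$. Thus $L$ is a pull-back. From now on we assume that $N=m\ge2$ and that $A$ is birational.

Put $L_\C=L\otimes_\R\C$. Let $\alpha\colon L_\C\to A$ and $\alpha'\colon L_\C\to A^*$ be the complex linear extensions of $f\mapsto f$ and $f\mapsto f^*$. They are surjective, and $\ker\alpha\cap\ker\alpha'=0$. Evaluation gives two maps $\nu,\nu'\colon\P^1\to\P(L_\C^\vee)$, which are birational onto curves $C$ and $C'$ of degree $m$. If we view $\xi\in L_\C$ as a hyperplane, then the roots of $\alpha\xi$ and $\alpha'\xi$ are its preimages under $\nu$ and $\nu'$. For the complex conjugation defined by $L$ we have
\begin{equation}\label{eq.conj}
\overline{\nu(z)}=\nu'(\sigma z).
\end{equation}

\medskip\noindent\emph{Step 2: if $C\ne C'$, then $L$ is of type (a) or (b).}
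The polynomial $\alpha'\xi$ has a multiple root only on $C'^\vee$ and on finitely many hyperplanes dual to points of $C'$. By biduality, none of these hypersurfaces is $C^\vee$. So a small loop around a general point of $C^\vee$ transposes two roots of $\alpha\xi$ and fixes all roots of $\alpha'\xi$. The monodromy group of the two sets of roots surjects onto each factor of $S_m\times S_m$. Conjugating this transposition, we see that it contains the first factor. By symmetry it is all of $S_m\times S_m$.

Let $W=[L]$. Then $W_\C$ is the closure of the set of points $[\alpha\xi,\alpha'\xi]$, and we have just shown that $\Pi^{-1}(W_\C)$ is irreducible. So $Z=\Pi^{-1}(W_\C)$ and $\Gamma\supset S_m\times S_m$. By Proposition \ref{prop.group}, $\Gamma$ has a mixing element. Conjugating by it gives a transposition of some $\beta_i$ with some $\gamma_j$. Hence $\Gamma=S_{2m}$.

Since $L$ is linear, $Z=\C^\times\times Z_0$, where $Z_0\subset(\C^\times)^{2m}$ is irreducible and stable under $S_{2m}$. At a general point of $Z_0$ we have $\beta_1\ne\beta_2$, so by symmetry all $2m$ coordinates are distinct. The $2^m$ polynomials $\prod(z-\delta_i)$ with $\delta_i\in\{\beta_i,\gamma_i\}$ then lie in $A$ and span $\cP_m$. Thus $A=\cP_m$, and the codimension $k$ of $Z_0$ is at most $m$.

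By symmetry, the projections of $Z_0$ which forget $k$ coordinates are all dominant and have the same finite degree. Consider one which forgets $i$ of the $\beta$'s and $j$ of the $\gamma$'s, where $i+j=k$. Its general fiber consists of points with distinct coordinates which come from elements $\xi\in L_\C$. Prescribing roots of $\alpha\xi$ and $\alpha'\xi$ imposes linear conditions on $\xi$. So the relevant $\xi$ form an irreducible set, and since the fiber is finite they all have the same two unordered sets of roots. The degree is therefore $i!\,j!$. If $k\ge2$, the choices $(i,j)=(k,0)$ and $(k-1,1)$ give different degrees. Hence $k\le1$.

It follows that $\dim_\R L\ge\dim W\ge2m$. If $L$ has real codimension at most one, we are in case (a). Otherwise $k=1$ and $L$ has real codimension two. It is not a complex subspace, because $A=\cP_m$. So $L=\{\ell_1,\ell_2\in\R\}$ with $\ell_1,\ell_2$ independent over $\C$, and $W_\C$ is the zero set of the irreducible form $\operatorname{Im}(\ell_1\bar\ell_2)$.

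This form pulls back to $c\,\Theta(\beta,\gamma)$, where $\Theta$ is invariant under $S_m\times S_m$ and has degree at most one in each variable. In particular $\Theta$ is squarefree. No variable divides $\Theta$, since otherwise $\prod\beta_i$ or $\prod\gamma_i$ would divide it and the form would have rank one. As $Z_0$ is stable under $S_{2m}$, this group acts on $\Theta$ by a character. The character is trivial on a transposition, so $\Theta$ is symmetric. Hence $\Theta$ is a linear combination of the $e_j(\beta,\gamma)$, and the form is Toeplitz. This is case (b).

\medskip\noindent\emph{Step 3: if $C=C'$, then $L$ is of type (c) or (d).}
Now $\ker\alpha=\ker\alpha'$, so both are zero and $A=L\oplus iL$. Both $\nu$ and $\nu'$ are normalizations of $C$, so $\nu=\nu'\circ\mu$ for a M\"obius map $\mu$. By \eqref{eq.conj}, the map $\tau=\mu^{-1}\sigma$ satisfies $\overline{\nu(z)}=\nu(\tau z)$. Thus $\tau$ is an involution which preserves the root divisor of every non-zero member of $L$. On $\tau$-stable divisors $\sigma$ and $\mu$ agree.

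Let $gh$ and $gh'$ be non-trivial partners in $L$, with $gh$ generic and $h,h'$ coprime. Then $0<\deg h<m$, and the root divisors of $g$, $h$ and $h'$ are $\tau$-stable. By \eqref{eq.coprime}, $\mu$ exchanges the root divisors of $h$ and $h'$. So $\mu\ne1$, and $\mu^2$ permutes the roots of $h$. If $\mu^2\ne1$, this contradicts Lemma \ref{lem.pairs} applied to the fixed points and the graph of $\mu^2$. So $\mu$ is an involution, and it commutes with $\sigma$ because $\tau^2=1$.

The two fixed points of $\mu$ either lie on the unit circle or are exchanged by $\sigma$. After a M\"obius map commuting with $\sigma$, they are $\pm1$ or $0,\infty$. Then $\mu$ and $\tau$ are as in \eqref{eq.table}. In the second case $\tau$ has no fixed point, so $m$ and $\deg h$ are even and $m\ge4$. For each non-zero $f\in L$ we have $\theta f=\lambda_ff$ with $|\lambda_f|=1$. Real independent elements of $L$ are complex independent, so additivity shows that $\lambda_f$ is constant. After a global phase, $L$ is the fixed space of $\theta$ in $A$.

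It remains to find $A$. If $m=2$ then $A=\cP_2$, because $A$ is birational. Let $m\ge3$, and use a coordinate $s$ with $\mu(s)=-s$. The variety $B\subset(\P^1)^m$ of ordered roots of members of $A$ is $S_m$-stable, and it is irreducible by uniform position. On a Zariski dense subset of $B$, changing the signs of some proper non-empty set of coordinates gives another point of $B$. So one such sign change preserves $B$. Its product with a suitable conjugate changes exactly two signs. Therefore all even sign changes preserve $B$.

Let $(s_1,\dots,s_m)\in B$ be general. By Lemma \ref{lem.pairs}, the $s_i^2$ are finite, non-zero and distinct. A linear form vanishing on $A$ gives a relation
$$\sum_{j=0}^m\lambda_je_j(\epsilon_1s_1,\dots,\epsilon_ms_m)=\sum_{K\subset\{1,\dots,m\}}\lambda_{|K|}s_K\epsilon_K=0$$
for all signs with $\prod\epsilon_i=1$. Here $s_K=\prod_{i\in K}s_i$, and likewise for $\epsilon_K$. Two characters $\epsilon_K$ and $\epsilon_{K'}$ agree on the even sign changes only if $K'=K$ or $K'=K^c$. So
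$$\lambda_js_K+\lambda_{m-j}s_{K^c}=0\qquad\text{whenever }|K|=j.$$
If $0<j<m$, exchanging an element of $K$ with an element of $K^c$ changes the ratio $s_K/s_{K^c}$, and so $\lambda_j=0$. The remaining equation is $\lambda_0+\lambda_ms_1\cdots s_m=0$.

Thus $A$ is either $\cP_m$ or a hyperplane on which the values at the two fixed points of $\mu$ have a fixed non-zero ratio $\lambda$. Since $\theta A=A$, the ratio is real in the first case of \eqref{eq.table} and has modulus one in the second. These are cases (c) and (d). \qed

\subsection{Imposing uniqueness with one real equation}
An equation in the coefficients of $ff^*$ removes no ambiguity. In low degree these are the only equations which fail to give generic phase retrieval.

\begin{Theorem}[Phase retrieval on a real hypersurface]\label{thm.hyper}
Let $N\ge5$ and let $W\subset X$ be a real subvariety of codimension one. Suppose that some polynomial of degree less than $N$ in the products $x_i\bar x_j$ vanishes on $W$ but not on $X$. Then either $W$ admits generic phase retrieval, or $W$ is the zero set of a polynomial in the coefficients of $ff^*$. For every $N\ge5$ this is false if degree $N$ is allowed.
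\end{Theorem}
\begin{proof}
Assume that generic phase retrieval fails, so that $\Gamma$ has a mixing element. The hypersurface $Z\subset Y$ is defined by an irreducible polynomial $\Theta(c,\beta,\gamma)$. Let $S$ and $T$ be the sets of indices of the $\beta$'s and the $\gamma$'s which occur in $\Theta$, and let $r$ be the number of translates of $Z$ under $S_N\times S_N$. The product of their equations divides the pull-back to $Y$ of the given polynomial, which has degree less than $N$ in each $\beta_i$ and each $\gamma_i$. Adding these degrees, and counting the translates of $(S,T)$, we obtain
\begin{equation}\label{eq.count}
r|S|<N^2,\qquad r|T|<N^2,\qquad r\ge\binom N{|S|}\binom N{|T|}.
\end{equation}

Suppose that $T$ is empty. The conjugation of $X_\C$ lifts to the involution
$$\kappa(c;\beta,\gamma)=\Big(\,\overline{c\textstyle\prod_i\beta_i\gamma_i}\,;\ \sigma\gamma,\ \sigma\beta\Big)$$
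of $Y$. So $\kappa Z$ is one of the translates of $Z$, and it is stable under scaling each $\gamma_j$. Hence $Z$ is stable under $(c,\beta_j)\mapsto(tc,t^{-1}\beta_j)$ for each $j$ and all $t\in\C^\times$. If some $j$ were missing from $S$, then $Z$ would be stable under scaling $c$, and so under scaling every coordinate. This is impossible. So $S=\{1,\dots,N\}$. But $\Gamma$ preserves the set of variables occurring in $\Theta$, so it has no mixing element, a contradiction. The same argument shows that $S$ is not empty.

Now $|S|\binom N{|S|}\ge N$, so \eqref{eq.count} gives $\binom N{|T|}<N$. Hence $|T|=N$ and $r<N$. The simple group $A_N$ acts trivially on any set with fewer than $N$ elements, so $\Gamma\supset A_N\times A_N$. Conjugating by a mixing element, we find in $\Gamma$ the alternating group of a set of $N$ coordinates which meets both the $\beta$'s and the $\gamma$'s. Alternating groups of overlapping sets of size at least three generate the alternating group of the union. Thus $\Gamma\supset A_{2N}$.

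Since $A_{2N}$ is perfect, it fixes $\Theta$. For a transposition $\rho$, the polynomial $\Theta-\rho\Theta$ is then alternating, so it is divisible by the Vandermonde determinant of the $2N$ roots. That determinant has degree $2N-1$ in each root, whereas $\Theta$ has degree less than $N$. So $\Theta$ is symmetric. After multiplication by a power of $c$, it is a polynomial in the coefficients $\pm c\,e_j(\beta,\gamma)$ of $ff^*$, and its zero set in $X$ is $W$.

For the last assertion, let $W$ be the Zariski closure in $X$ of the set of signals with a root of modulus $2$. This set is the image of the product of a circle and $\cU_{N-1}$, so $W$ is irreducible, and it has codimension one. The resultant of $f(z)$ and $f^*(z/4)$ has degree $N$ in the $x_i\bar x_j$. It vanishes exactly when $\beta_i\bar\beta_j=4$ for some $i,j$, and in particular it vanishes on $W$. Take a generic signal with a root of modulus $2$. Flipping any other root gives a non-trivial partner in $W$. Flipping the root of modulus $2$ gives a partner at which the resultant is non-zero. So neither alternative holds.
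\end{proof}

For one quadratic measurement no restriction $N\ge5$ is needed. The case $T(x)=|x_n|^2$ of the following corollary is contained in \cite[Theorem 3.4]{BP18}.

\begin{Corollary}
Let $N\ge2$, let $T$ be a Hermitian form on $\C^{N+1}$, and let $b\ne0$ be a value of $T$. The set $T(x)=b$ admits generic phase retrieval if and only if $T$ is not Toeplitz.
\end{Corollary}
\begin{proof}
The set has codimension one in $X$, and its equation pulls back to an irreducible polynomial $c\,\Theta(\beta,\gamma)-b$. So this polynomial defines $Z$, and $\Gamma\supset S_N\times S_N$. If generic phase retrieval fails, then $\Gamma=S_{2N}$ as in Step 2 above. Comparing constant terms shows that $\Theta$ is symmetric. It has degree at most one in each variable, so $T$ is Toeplitz. Conversely, if $T$ is Toeplitz then the set contains all partners of its points. A generic point has $2^N$ partners, since the real multiples of the set fill an open subset of $\C^{N+1}$.
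\end{proof}

\end{document}
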